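# Converse Theorems for the Delay Insensitivity of Positive and Cone-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive linear systems and homogeneous cooperative systems are stable under time-varying delays as soon as they are stable without delay. Results of this kind take an invariant cone as their hypothesis. This paper proves converses, in which the cone is the conclusion. For an irreducible linear system with a Hurwitz undelayed part and a nonzero delayed part, we show that the gain margin under arbitrary time-varying delays equals the delay-free margin if and only if the system preserves a proper cone, or is a uniformly rotating copy of a system that does. We then consider smooth nonlinear systems that are limits of delay-independently stable ones, as happens at every delay-insensitive stability threshold. Under a generic Lie rank condition, their only delay-free nonwandering points are equilibria. At a nonzero equilibrium, an irreducible linearization with a Hurwitz undelayed part must preserve a proper cone. It follows that the homogeneous cooperative systems with multiple delays form a maximal additively closed class of delay-insensitive homogeneous systems. The main tool is a closing lemma that produces periodic solutions by means of smooth periodic delays.

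## I. Introduction

Populations, concentrations and transmit powers are nonnegative, and their dynamics often preserve the order of initial states [1]. When such quantities are exchanged over a network, they arrive with delays that are unknown and change over time. Order preservation is then very useful, since it allows stability to be decided without a model of the delays.

For positive linear systems, delay-free stability implies stability under constant delays [2] and under bounded time-varying delays [3], [4]. Homogeneous cooperative systems with constant delays were treated in [5], [6]. Feyzmahdavian, Charalambous and Johansson [7] proved that these systems tolerate every continuous delay with $t-\tau(t)\to\infty$, whatever their degree and dilation. Later work relaxed homogeneity [8], [9] and developed input-output versions of the linear theory [10].

The orthant is not essential to these results. Linear systems that preserve an arbitrary proper cone are also insensitive to constant [11] and time-varying [12] delays. In view of this, the authors of [7] suggested in [13] that cone invariance may be the real source of the phenomenon, and supported the suggestion with further sufficient conditions. Sufficient conditions cannot show that there is no other source. That requires a converse: *if time-varying delays do not move the stability threshold of a system, must the system preserve a cone?* We are not aware of an answer in the literature, even for linear systems.

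This paper addresses the question for continuous-time systems and the delay class of [7], in which the rate of variation is unrestricted. The contributions are the following.

- We classify the irreducible linear systems, with Hurwitz undelayed part and nonzero delayed part, whose gain margin is unaffected by delays. They are the cone-invariant systems and one further family, obtained from these by adding a uniform rotation (Theorem 3). Reducible systems are decided by their diagonal blocks.
- We prove a nonlinear converse that assumes neither positivity nor homogeneity (Theorem 1). At an insensitive threshold, a generic rank condition excludes all recurrent motion other than equilibria. At a nonzero equilibrium, the linearization is cone-invariant if it is irreducible and its undelayed part is Hurwitz.
- We show that the class in [7] is maximal. A homogeneous system that stays insensitive when any homogeneous cooperative system with multiple delays is added to it is itself cooperative (Theorem 2).

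Several earlier ideas are close to ours. Chazan and Miranker [14] found the exact convergence condition for linear iterations with independent entrywise delays, where the coordinates are fixed by the delay structure. For scalar loops, the link between nonnegative impulse responses and invariant cones goes back to [15]. For finite families of matrices, Protasov constructed invariant convex bodies for the $L_1$ spectral radius [16] and used this radius to characterize common invariant cones [17]. Lemma 3 and the first part of Lemma 5 below are continuous-time relatives of his results. Our closing lemma uses chattering controls [18] and auxiliary loops in the spirit of Coron's return method [19].

Section II fixes notation. Section III states the results, Section IV applies them to a variant of the example in [7], and Section V concludes. The main proofs are in the appendices.

## II. Notation and Preliminaries

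### A. Notation

The Euclidean norm is $|\cdot|$, the imaginary unit is $\mathrm i$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Vector inequalities are componentwise. The Jacobian of $f$ is $Df$, and $[F,Y]=DY\,F-DF\,Y$. Smooth means $C^\infty$.

A cone $C$ is *proper* if it is closed and convex, has nonempty interior, and satisfies $C\cap(-C)=\{0\}$. Its dual is $C^*$. For positive $r_1,\dots,r_n$ we write $\delta_\lambda(x)=(\lambda^{r_1}x_1,\dots,\lambda^{r_n}x_n)$ and $R=\operatorname{diag}(r_1,\dots,r_n)$.

### B. Preliminaries

A *tuple* is a list $(A,B_1,\dots,B_s)$ of real $n\times n$ matrices. We put $B=\sum_qB_q$.

**Definition 1.** A tuple is *irreducible* if $\{0\}$ and $\mathbb R^n$ are the only subspaces invariant under all its matrices. Given a proper cone $C$, the tuple is *$C$-positive* if $e^{At}C\subset C$ for $t\ge0$ and $B_qC\subset C$ for all $q$. It is *cone-positive* if it is $C$-positive for some proper cone $C$.

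The next definition describes the exceptional family.

**Definition 2.** A tuple is *rotating cone-positive* if $n=2m$ and there is a real-linear identification of $\mathbb R^n$ with $\mathbb C^m$ under which
$$A=A^0+\mathrm i\omega I,\qquad B_q=B_q^0,$$
where $\omega\ne0$ is real and $(A^0,B^0_1,\dots,B^0_s)$ is a real cone-positive tuple.

We also need the vector fields studied in [7].

**Definition 3.** Let $f$ be continuous on $\mathbb R^n$ and $C^1$ away from the origin. It is *homogeneous of degree* $p\ge0$ if $f(\delta_\lambda(x))=\lambda^p\delta_\lambda(f(x))$ for all $x$ and $\lambda>0$. It is *cooperative* if $Df$ is Metzler on $\mathbb R^n_+\setminus\{0\}$. It is *non-decreasing* if $0\le x\le y$ implies $f(x)\le f(y)$.

## III. Delay-Insensitive Systems

### A. Problem Statement

Consider
$$\mathcal G:\qquad \dot x(t)=f(x(t))+\sum_{q=1}^s g_q\bigl(x(t-\tau_q(t))\bigr),\qquad t\ge0,\tag{1}$$
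with a continuous initial function. The vector fields are continuous on $\mathbb R^n$ and $C^1$ on an open set $\Omega$. Typical choices of $\Omega$ are $\mathbb R^n$, $\mathbb R^n\setminus\{0\}$ and the open orthant.

The *delay-free system* is $\dot x=F(x)$, where $F=f+\sum_qg_q$. The *linearization* at $v\in\Omega$ is the tuple $(Df(v),Dg_1(v),\dots,Dg_s(v))$.

**Assumption 1.** Each $\tau_q:\mathbb R_+\to\mathbb R_+$ is continuous, and $t-\tau_q(t)\to\infty$ as $t\to\infty$.

**Definition 4.** The system is *delay-independently stable* (DIS) on $\Omega$ if, for all delays satisfying Assumption 1, every solution whose initial function takes values in $\Omega$ tends to zero. It is *insensitive* on $\Omega$ if global asymptotic stability of the delay-free system, for initial states in $\overline\Omega$, implies that it is DIS on $\Omega$.

We ask only for attractivity, which makes our necessary conditions stronger.

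A system is *homogeneous* if all its vector fields are homogeneous with the same degree and dilation. It is *homogeneous cooperative* if, in addition, $f$ is cooperative and every $g_q$ is non-decreasing. The result whose converse we seek is Theorem 1 of [7], in the multiple-delay form given there.

**Proposition 1 ([7]).** *For a homogeneous cooperative system, the following are equivalent:*

1. *$F(v)<0$ for some $v>0$.*
2. *The delay-free system is globally asymptotically stable on $\mathbb R^n_+$.*
3. *The system is globally asymptotically stable on $\mathbb R^n_+$ for all delays satisfying Assumption 1.*

Delay-independent stability of a single system implies no order structure. For instance, a Hurwitz linear system tolerates any sufficiently small linear delayed term. The force of Proposition 1 is that it holds all the way up to the delay-free stability boundary. We therefore study the following systems.

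**Definition 5.** The system $\mathcal G$ is a *limit of DIS systems* on $\Omega$ if its vector fields are the limits, uniformly on compact subsets of $\Omega$, of the continuous vector fields of systems of the form (1) that are DIS on $\Omega$.

Suppose that $\mathcal G_k$ depends continuously on $k$, and is insensitive and delay-free stable for $k<k_0$. Then the threshold system $\mathcal G_{k_0}$ is such a limit. Our goal is to determine what this forces.

### B. Necessary Conditions for Nonlinear Systems

A point $x_0\in\Omega$ is *nonwandering* if, for every neighbourhood $U$ of $x_0$ and every $T>0$, some delay-free solution in $\Omega$ starts in $U$ and is in $U$ again after time $T$. Every limit point in $\Omega$ of a delay-free solution in $\Omega$ is nonwandering.

**Definition 6.** Let the vector fields be smooth near $x_0$. Let $\mathcal Y$ be the smallest set of vector fields that contains $Dg_q\,F$ for every $q$ and is closed under the operations $Y\mapsto[F,Y]$ and $Y\mapsto Dg_q\,Y$. The *rank condition* holds at $x_0$ if the vectors $Y(x_0)$, $Y\in\mathcal Y$, span $\mathbb R^n$.

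All these fields vanish at an equilibrium, so the condition can hold only where $F\neq0$.

**Theorem 1.** *Let $\mathcal G$ be a limit of DIS systems on $\Omega$.*

*(i) No nonwandering point in $\Omega$ satisfies the rank condition.*

*(ii) Let $v\in\Omega\setminus\{0\}$ satisfy $F(v)=0$. Suppose that $Df(v)$ is Hurwitz and that the linearization at $v$ is irreducible. Then $DF(v)$ is singular, and each nonzero vector in its kernel lies in a proper cone $C$ for which the linearization is $C$-positive.*

*More precisely, if a system violates (i) or (ii), then every system with continuous vector fields sufficiently close to it, on a suitable compact subset of $\Omega$, has a nonzero periodic solution in $\Omega$ (possibly constant) for some smooth periodic delays.*

*Proof:* See Appendix D.

**Remark 1.** For generic smooth families with finitely many parameters, the rank condition holds wherever $F\ne0$. To see this, regard $F$ and the $g_q$ as independent, and let $\bar x$ be the delay-free solution through a point with $F\neq0$. Along $\bar x$, the field $\operatorname{ad}_F^{j-1}(Dg_1F)$ equals $\frac{d^j}{dt^j}g_1(\bar x(t))$ plus terms linear in the lower derivatives. These derivatives can be prescribed freely through the jet of $g_1$. The first $m$ fields therefore fail to span only on a set of jets of codimension $m-n+1$. For large $m$, Thom's transversality theorem gives the claim.

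For homogeneous systems we obtain the following consequence.

**Corollary 1.** *Let $\mathcal G$ be homogeneous, smooth on $\Omega=\mathbb R^n\setminus\{0\}$, and a limit of DIS systems on $\Omega$. Suppose that the rank condition holds wherever $F\neq0$, and that at every nonzero equilibrium the linearization is irreducible and $Df$ is Hurwitz. If some bounded delay-free solution in $\Omega$ does not tend to zero, then $F(v)=0$ for some $v\neq0$, and the linearization at $v$ is $C$-positive for a proper cone $C$ containing $Rv$.*

*Proof:* The solution has a limit point $v\ne0$, which is an equilibrium by Theorem 1(i). Differentiating $F(\delta_\lambda(v))=0$ at $\lambda=1$ gives $DF(v)Rv=0$. Now apply Theorem 1(ii). ∎

Under these hypotheses, insensitivity thus forces both features of Proposition 1: stability is lost through a static equation, and the system is infinitesimally monotone where this happens.

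The next result shows that, locally, the cone condition is also sufficient once it holds strictly.

**Proposition 2.** *Let $C$ be a proper cone, $v\in\Omega$, $F(v)=0$, and $DF(v)z=0$ with $z\in\operatorname{int}C$. Suppose that, for all nonzero $u\in C$ and $\psi\in C^*$,*
$$\psi^\top Dg_q(v)u>0\ \text{ for all }q,\qquad \psi^\top u=0\ \Rightarrow\ \psi^\top Df(v)u>0.\tag{2}$$
*Then $v$ has neighbourhoods $U\subset U'$ with the following property. If a system is sufficiently $C^1$-close to $\mathcal G$ on $U'$ and has no equilibrium in $U'$, then under Assumption 1 none of its solutions remains in $U$ forever.*

*Proof:* See Appendix E.

**Remark 2.** Theorem 1 cannot give monotonicity away from the equilibria. Let $\bar g$ be non-decreasing and homogeneous of degree zero for $r=(1,\dots,1)$, with $\bar g(v)=v>0$. Let $0\le g\le\bar g$ on $\mathbb R^n_+$, with equality near the ray through $v$. By comparison, $\dot x=-x+kg(x(t-\tau(t)))$ is DIS on the open orthant for $0\le k<1$, although $g$ need not be monotone elsewhere.

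### C. Maximality of Homogeneous Cooperative Systems

A global converse does hold for classes of systems. Fix a degree and a dilation. Define the sum of two systems by adding their undelayed parts and keeping all their delayed terms, each with its own delay. The homogeneous cooperative systems are closed under this operation.

**Theorem 2.** *For a homogeneous system $\mathcal G$, the following are equivalent.*

*(i) The system $\mathcal G$ is homogeneous cooperative.*

*(ii) The sum $\mathcal G+\mathcal H$ is insensitive on the open orthant for every homogeneous cooperative $\mathcal H$ with the same degree and dilation and any number of delays.*

*Proof:* See Appendix F.

Hence no strictly larger class of homogeneous systems of that degree and dilation is both closed under sums and insensitive.

### D. A Special Case: Linear Systems

Let $A$ be Hurwitz, let $\Omega=\mathbb R^n$, and consider
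$$\mathcal G_L(k):\qquad \dot x(t)=Ax(t)+k\sum_{q=1}^sB_qx(t-\tau_q(t)),\qquad k\ge0.\tag{3}$$
The gain margins without and with delays are
$$k_0=\inf\{k\ge0: A+kB\text{ is not Hurwitz}\},\qquad k_\infty=\inf\{k\ge0:\mathcal G_L(k)\text{ is not DIS}\},$$
where $\inf\emptyset=\infty$. Clearly $k_\infty\le k_0$.

**Theorem 3.** *Let $A$ be Hurwitz, let $(A,B_1,\dots,B_s)$ be irreducible, and let some $B_q$ be nonzero. The following are equivalent.*

*(i) $k_\infty=k_0$.*

*(ii) For every $k<k_0$ and all smooth periodic delays, $\mathcal G_L(k)$ has no nonconstant periodic solution.*

*(iii) The tuple is cone-positive or rotating cone-positive.*

*If these conditions hold, and either $n$ is odd or $A+k_0B$ is singular, then the tuple is cone-positive.*

*Proof:* See Appendix D.

The rotating case does occur. The planar system $\dot z=(-1+\mathrm i)z+kz(t-\tau(t))$ has $k_\infty=k_0=1$ and preserves no proper cone. At $k=1$ all its delay-free solutions are periodic. This also shows that recurrent motion cannot be excluded in Theorem 1 without the rank condition.

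Every tuple has a block triangular form with irreducible diagonal blocks. This settles the reducible case.

**Corollary 2.** *Let $A$ be Hurwitz and $k_\infty<\infty$. Then $k_\infty$ is the least of the corresponding margins of the irreducible diagonal blocks. Moreover, $k_\infty=k_0$ if and only if some block attaining this minimum is cone-positive or rotating cone-positive.*

*Proof:* See Appendix D.

The next example shows that constant delays do not give a converse.

**Example 1.** Consider $\ddot y+2\zeta\dot y+y=ky(t-\tau(t))$ with $\zeta>0$. The tuple is irreducible and $k_0=1$.

If $\zeta\ge1$, let $-a$ be an eigenvalue of $A$. The system is then positive in the coordinates $(y,\dot y+ay)$. If $\zeta<1$, then $e^{At}$ spirals, so there is no invariant cone. The rotating case is excluded because $B$ is not a multiple of the identity. Hence $k_\infty=1$ exactly when $\zeta\ge1$.

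On the other hand, for $\zeta\ge1/\sqrt2$ we have $|1-\omega^2+2\mathrm i\zeta\omega|\ge1$ for all real $\omega$. By the small-gain theorem, the system is then stable for all $k<1$ and all constant delays.

## IV. An Illustrative Example

We introduce a damping parameter $a$ in the example of [7]. Let
$$f_a(x)=\begin{bmatrix}-ax_1^3+2x_1x_2\\ x_1^2x_2-ax_2^2\end{bmatrix},\qquad g(x)=\begin{bmatrix}x_1x_2\\2x_1^4\end{bmatrix},\qquad h(x)=\begin{bmatrix}0\\2x_1^2x_2\end{bmatrix}.$$
These fields are homogeneous of degree $2$ for $r=(1,2)$. At $v=(1,1)$ we have $f_a(v)+g(v)=(3-a)v$. By Proposition 1, the system $(f_a,g)$ is DIS on the open orthant for every $a>3$.

Now consider the system $(f_a-h,\;g+h)$. It has the same cooperative delay-free dynamics. It is also positive and homogeneous, and its delayed term is non-decreasing. However,
$$D(f_3-h)(v)=\begin{bmatrix}-7&2\\-2&-7\end{bmatrix}$$
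has eigenvalues $-7\pm2\mathrm i$. This matrix is Hurwitz and has no invariant line, and its exponential preserves no proper cone. So statement (ii) of Theorem 1 is violated at $a=3$.

Consequently, for every $a>3$ sufficiently close to $3$, some smooth periodic delay produces a positive periodic solution. This solution is nonconstant, because the delay-free system is globally asymptotically stable on the orthant.

## V. Conclusions

For irreducible linear systems with a Hurwitz undelayed part and a nonzero delayed part, cone invariance and its rotating version are the only causes of a delay-insensitive gain margin. For nonlinear systems satisfying the rank, irreducibility and Hurwitz hypotheses of Theorem 1, the nonzero nonwandering points at an insensitive threshold are equilibria with cone-positive linearizations. The homogeneous cooperative systems form a maximal insensitive class under sums.

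The nonlinear theorem does not cover thresholds at which stability is lost only at infinity or on the boundary of $\Omega$. Our destabilizing delays are smooth and bounded but may vary quickly, and we leave open the classification under a prescribed bound on $\dot\tau$.

## Appendix A: A Closing Lemma

Let $\bar x:[0,T]\to\Omega$ be a delay-free solution. Put $A(t)=Df(\bar x(t))$ and $B_q(t)=Dg_q(\bar x(t))$, and consider the control system
$$\dot\xi=A(t)\xi+\sum_qB_q(t)\eta^q.\tag{4}$$

We shall build a solution of the delay equation that passes $N$ times along $\bar x$, the $i$th pass being close to $\bar x+\varepsilon\xi_i$. A rapidly switching delay can feed any convex combination of the passes into a given pass. A small time shift adds a multiple of $\dot{\bar x}$. Since the solution will be periodic, later passes are available as well as earlier ones.

**Definition 7.** A *pattern* along $\bar x$ consists of curves $\xi_1,\dots,\xi_N$ on $[0,T]$, continuous weights $w^q_{ij}(t)>0$ with $\sum_jw^q_{ij}=1$, continuous scalar functions $\sigma^q_i$, a map $\theta:[0,T]\to[0,T]$, and an interval $I=[t_1,t_2]\subset[0,T]$, with the following properties.

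(P1) Each $\xi_i$ vanishes at $0$ and $T$, and solves (4) with inputs
$$\eta_i^q(t)=\sum_jw^q_{ij}(t)\,\xi_j(\theta(t))+\sigma_i^q(t)\,\dot{\bar x}(t).\tag{5}$$

(P2) System (4) is controllable on $I$. For each $t\in I$, the vector $\dot{\bar x}(t)$ and the differences $\xi_j(\theta(t))-\xi_1(\theta(t))$ span $\mathbb R^n$.

(P3) One of two cases holds.

- *Moving case:* $\bar x$ is nonconstant, $\theta(t)=t$, and $I$ and the supports of the $\sigma_i^q$ lie in $(0,T)$.
- *Static case:* $\bar x$ is constant, $\theta\equiv T/2$, $I=[0,T]$, and $\sigma_i^q=0$.

**Lemma 1.** *Suppose that a pattern exists, and let $Z\subset\Omega$ be a compact neighbourhood of $\bar x([0,T])$. There is $\gamma>0$ with the following property.*

*Let $\tilde f,\tilde g_q$ be continuous and within $\gamma$ of $f,g_q$ on $Z$. Let $y:[0,L]\to\Omega$, $L\ge0$, be a delay-free solution of this perturbed system with*
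$$|y(0)-\bar x(T)|<\gamma,\qquad |y(L)-\bar x(0)|<\gamma.\tag{6}$$
*Then, for some smooth periodic delays, the perturbed system has a nonconstant periodic solution in $Z\cup y([0,L])$.*

*Proof:* **Step 1: the pattern absorbs small errors.** Given vectors $\alpha,\beta$ and a continuous $D=(D_1,\dots,D_N)$ with $D(0)=0$, consider (5) together with
$$\xi_i(t)=\alpha+D_i(t)+\int_0^t\Bigl(A\xi_i+\sum_qB_q\eta_i^q\Bigr),\qquad \xi_i(T)=\beta.\tag{7}$$
We construct a solution $(\xi,w,\sigma)$ that depends continuously on small data $(D,\alpha,\beta)$, in the supremum norm, and equals the pattern for zero data.

Outside $I$, keep the original $w$ and $\sigma$. There $\theta(t)=t$, so (5) and (7) are linear Volterra equations. Solve them forward from $0$ to $t_1$ and backward from $T$ to $t_2$.

On $I$, use the original inputs $\eta_i^q$ plus the least-energy correction that joins the values obtained at $t_1$ and $t_2$. This correction exists by controllability. We have now defined $\xi$ and $\eta$ as continuous affine functions of the data.

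It remains to restore (5) on $I$. By (P2), for small data and $t\in I$ the map
$$(\Delta w,\Delta\sigma)\mapsto\sum_j\Delta w_j\,\xi_j(\theta(t))+\Delta\sigma\,\dot{\bar x}(t),\qquad \sum_j\Delta w_j=0,$$
is onto $\mathbb R^n$. For each $i$ and $q$, add to $(w_{i\cdot}^q,\sigma_i^q)$ the least-norm increment that restores (5). In the static case this leaves $\sigma=0$.

Choose $c>0$ so that the construction works, with positive weights, whenever $\|D\|_\infty,|\alpha|,|\beta|\le c$. Define the compact convex set
$$\mathcal D=\Bigl\{D:\ D(0)=0,\ \ |D_i(t)-D_i(t')|\le c\sqrt{|t-t'|/T}\ \text{ for all }i,t,t'\Bigr\}.$$
For $D\in\mathcal D$ and $|\alpha|,|\beta|\le c$, the solutions form a compact family. They are therefore uniformly bounded. The $\xi_i$ are equicontinuous on $[0,T]$, and $w,\sigma$ are equicontinuous on $I$ and on its complement.

**Step 2: linearization.** Put
$$x_i=\bar x+\varepsilon\xi_i,\qquad u_i^q(t)=\theta(t)+\varepsilon\sigma_i^q(t).$$
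For small $\varepsilon$, the $x_i$ lie in $Z$, and $u_i^q(t)\in[0,T]$ by (P3). In both cases of (P3),
$$x_j(u_i^q(t))=\bar x(t)+\varepsilon\bigl(\xi_j(\theta(t))+\sigma_i^q(t)\dot{\bar x}(t)\bigr)+o(\varepsilon),$$
uniformly over the family. Hence, again uniformly,
$$f(x_i)+\sum_{q,j}w_{ij}^q\,g_q(x_j(u_i^q))=\dot{\bar x}+\varepsilon\Bigl(A\xi_i+\sum_qB_q\eta_i^q\Bigr)+o(\varepsilon).$$

Fix $\varepsilon$ so that the remainder is at most $\varepsilon c/(4T)$ and, in the moving case, so that $x_1$ is always nonconstant. Take $\gamma\le\varepsilon c$ with $(s+1)\gamma\le\varepsilon c/(4T)$. For a perturbed system as in the lemma, the function
$$\bar H_i=\tilde f(x_i)+\sum_{q,j}w_{ij}^q\,\tilde g_q(x_j(u_i^q))$$
then satisfies
$$\Bigl|\varepsilon^{-1}(\bar H_i-\dot{\bar x})-A\xi_i-\sum_qB_q\eta_i^q\Bigr|\le\frac c{2T}.\tag{8}$$

Fix the perturbed system and $y$, and set
$$\alpha=\frac{y(L)-\bar x(0)}{\varepsilon},\qquad \beta=\frac{y(0)-\bar x(T)}{\varepsilon}.$$
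For each $D\in\mathcal D$, the arcs $x_1,y,x_2,y,\dots,x_N,y$ join to form a continuous curve $x^D$ of period $P=N(T+L)$. The pass $x_i$ begins at time $T_i=(i-1)(T+L)$. The curve is nonconstant. In the static case this holds because the points $\xi_j(T/2)$ are not all equal.

**Step 3: the delays.** Divide $[0,T]$ into cells of length at most $\mu$, with $t_1$ and $t_2$ among the nodes. Take a cell other than the first and the last, with midpoint $t_*$. For each $i$ and $q$, cut it into $N$ consecutive pieces of relative lengths $w^q_{ij}(t_*)$. For $t$ in the $j$th piece, set
$$\tau_q(T_i+t)=P+(T_i+t)-\bigl(T_j+u_i^q(t_*)\bigr).$$
The delayed state on this piece is $x_j(u_i^q(t_*))$. On the first and last cells of each pass, and on the copies of $y$, set $\tau_q=P$.

Extend $\tau_q$ periodically. It is piecewise affine with values in $[0,2P]$. Convolve it with a smooth even probability density supported in $[-\nu,\nu]$, where $\nu$ is less than the length of every cell, and call the result $\tau_q^D$.

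This delay is smooth, nonnegative and $P$-periodic, and it equals $P$ on the copies of $y$. It differs from $\tau_q$ only within distance $\nu$ of the break points, whose number per period is bounded independently of $D$. Since $\tau_q$ depends continuously on $D$ in $L^1([0,P])$, the delay $\tau_q^D$ does so in the supremum norm.

For $t\in[0,T]$, let
$$H_i(t)=\tilde f(x_i(t))+\sum_q\tilde g_q\Bigl(x^D\bigl(T_i+t-\tau_q^D(T_i+t)\bigr)\Bigr).$$
We have $|H_i-\bar H_i|\le M$ for a constant $M$ independent of $D$, $\mu$ and $\nu$. Before smoothing, the integral of the delayed terms of $H_i$ over an inner cell is the midpoint rule for the corresponding terms of $\bar H_i$.

Given $\kappa>0$, equicontinuity therefore lets us choose first $\mu$ and then $\nu$ so that $|\int_{t'}^t(H_i-\bar H_i)|\le\kappa$ for all $t,t',i$ and $D$. Taking $\kappa$ small enough gives
$$\Bigl|\int_{t'}^t(H_i-\bar H_i)\Bigr|\le\sqrt{M\kappa|t-t'|}\le\frac{\varepsilon c}2\sqrt{|t-t'|/T}.\tag{9}$$

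**Step 4: a fixed point.** Define
$$\Psi(D)_i(t)=\int_0^t\Bigl(\varepsilon^{-1}(H_i-\dot{\bar x})-A\xi_i-\sum_qB_q\eta_i^q\Bigr).$$
The map $\Psi$ is continuous, and it sends $\mathcal D$ into itself by (8) and (9). By Schauder's theorem it has a fixed point $D$.

Substituting $D=\Psi(D)$ in (7) gives $\dot x_i=H_i$. So $x^D$ satisfies the perturbed delay equation during each pass. On the copies of $y$ the delays equal the period, and the equation reduces to the delay-free one, which $y$ satisfies. ∎

## Appendix B: Patterns Along Moving Solutions

**Lemma 2.** *If the rank condition holds along $\bar x$, then a pattern exists.*

*Proof:* Call a finite list $\zeta_1,\dots,\zeta_m$ a *tower* if each $\zeta_i$ vanishes at $0$ and $T$ and solves (4) with inputs
$$\eta_i^q=\sum_{j<i}c_{ij}^q\zeta_j+\sigma_i^q\dot{\bar x},\tag{10}$$
whose scalar coefficients are smooth and compactly supported in $(0,T)$. The zero curve alone is a tower. For a tower, let
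$$E(t)=\operatorname{span}\{\dot{\bar x}(t),\zeta_1(t),\dots,\zeta_m(t)\}.$$

Choose a tower and a time in $(0,T)$ that maximize $\dim E(t)$. Linear independence is an open condition, so this maximum is attained throughout an open interval $J$.

Let $\Phi$ be a fundamental matrix of $A(t)$. For an open interval $J'\subset J$, let $V(J')$ be the span of the spaces $\Phi(t)^{-1}B_q(t)E(t)$ over all $q$ and $t\in J'$. Replace $J$ by a subinterval that minimizes the dimension of this span. Then $V(J')$ is one and the same space $V$ for all $J'\subset J$.

Consider a new curve $\zeta_{m+1}$ with inputs (10). The increments of $\Phi^{-1}\zeta_{m+1}$ produced by coefficients supported in $J'$ form a subspace of $V$. A covector that annihilates all of them annihilates $V(J')$. So this subspace is $V$.

Given $t\in J$ and $u\in V$, we can thus add $u$ before time $t$ and remove it afterwards. This extends the tower by a curve with $\zeta_{m+1}(t)=\Phi(t)u$. By maximality, $\Phi(t)u\in E(t)$. We have shown that
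$$B_q(t)E(t)\subset\Phi(t)V\subset E(t),\qquad t\in J.\tag{11}$$

Consider the smooth fields $Y$ with $Y(\bar x(t))\in\Phi(t)V$ on $J$. By (11), they include $Dg_qF$ and are closed under multiplication by $Dg_q$. They are also closed under bracketing with $F$, because
$$[F,Y](\bar x(t))=\Phi(t)\frac d{dt}\Bigl(\Phi(t)^{-1}Y(\bar x(t))\Bigr)-\sum_qB_q(t)Y(\bar x(t)).$$
The rank condition gives $V=\mathbb R^n$. Thus $E(t)=\mathbb R^n$ on $J$, and (4) is controllable on every nondegenerate compact interval $I\subset J$. Fix one such interval.

Replacing each $\zeta_i$ by $\lambda^i\zeta_i$ gives a tower with coefficients $\lambda^{i-j}c_{ij}^q$ and $\lambda^i\sigma_i^q$. Taking $\lambda>0$ small, we may assume $|c_{ij}^q|<1/m$. Put $c^q_{ij}=0$ for $j\ge i$.

Take the $2m$ curves $\pm\zeta_i$. For the curve $\pm\zeta_i$, use the shift $\pm\sigma_i^q$ and the weights
$$\frac1{2m}\pm\frac{c_{ij}^q}2\quad\text{on }\zeta_j,\qquad\qquad \frac1{2m}\mp\frac{c_{ij}^q}2\quad\text{on }-\zeta_j.$$
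These weights are positive and sum to one, and (10) becomes (5) with $\theta(t)=t$. The differences of the curves include every $2\zeta_j$, so (P2) holds. ∎

## Appendix C: Patterns and Cones at an Equilibrium

In this appendix $A$ is Hurwitz, the tuple is irreducible, and some $B_q$ is nonzero. For a compact convex set $K\ni0$, define
$$\mathcal RK=\Bigl\{\sum_q\int_0^\infty e^{At}B_q\eta^q(t)\,dt:\ \eta^q\text{ measurable with values in }K\Bigr\}.$$
This set is compact and convex. Its support function is
$$h_{\mathcal RK}(\psi)=\sum_q\int_0^\infty h_K\bigl(B_q^\top e^{A^\top t}\psi\bigr)\,dt.\tag{12}$$

**Lemma 3.** *There are $\rho>0$ and a compact convex set $K=-K$ with nonempty interior such that $\mathcal RK=\rho K$.*

*Proof:* Consider the compact convex symmetric sets that are invariant under $e^{At}$ for $t\ge0$. They include a Lyapunov ellipsoid, and $\mathcal R$ maps this class into itself. Those of their support functions that have mean one on the unit sphere form a compact convex set, by the Arzelà–Ascoli theorem.

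Apply Schauder's theorem to the map that sends $h_K$ to $h_K+h_{\mathcal RK}$, normalized to have mean one. We obtain $K\ne\{0\}$ and $\rho\ge0$ with $\mathcal RK=\rho K$.

The span of $K$ is $A$-invariant. If $\psi$ annihilates $K$, then (12) gives $h_K(B_q^\top\psi)=0$. So the span is also invariant under each $B_q$, and therefore equals $\mathbb R^n$. Finally, $\rho=0$ would force every $B_q$ to vanish, again by (12). ∎

Fix such $K$ and $\rho$. The next two lemmas treat $\rho>1$ and $\rho\le1$.

**Lemma 4.** *If $\rho>1$, then a static pattern exists at any equilibrium with this linearization.*

*Proof:* Choose a polytope $Q$, with vertices $y_1,\dots,y_N$, such that $K\subset\operatorname{int}Q$ and $Q\subset\operatorname{int}(\rho K)$.

Consider the states of (4) that can be reached from zero in finite time by continuous $K$-valued inputs vanishing at both ends. They form a convex set that is dense in $\mathcal RK=\rho K$. This set therefore contains $\operatorname{int}(\rho K)$, and in particular every $y_i$.

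The reachable subspace of (4) is nonzero and invariant under the tuple, so (4) is controllable. From $y_i$, zero input brings the state near the origin. A small continuous input vanishing at both ends then brings it exactly to the origin.

After padding with zero segments, we obtain a common $T$ and solutions with $\xi_i(0)=\xi_i(T)=0$ and $\xi_i(T/2)=y_i$. Their inputs are continuous and take values in $\operatorname{int}Q$.

Every point of $\operatorname{int}Q$ is a convex combination of the $y_j$ with positive weights. These weights can be chosen continuously near each point, and hence on all of $\operatorname{int}Q$ by a partition of unity. This gives (5). The spanning condition in (P2) holds because $Q$ has interior. ∎

**Lemma 5.** *Let $\rho\le1$.*

*(i) If $(A+B)z=0$ with $z\in\mathbb R^n\setminus\{0\}$, then the tuple is $C$-positive for a proper cone $C$ containing $z$.*

*(ii) If $A+B$ has an eigenvalue $\mathrm i\omega$ with real $\omega\ne0$, then the tuple is rotating cone-positive.*

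*Proof:* Let $(A+B)z=\mathrm i\omega z$ with $z\ne0$, where $\omega=0$ and $z$ is real in case (i).

In case (ii), let $V\subset\mathbb C^n$ be a minimal nonzero complex subspace invariant under the tuple. Both $V+\overline V$ and $V\cap\overline V$ are complexifications of real invariant subspaces. Hence either $V=\mathbb C^n$ or $\mathbb C^n=V\oplus\overline V$. By taking a nonzero component of $z$, and exchanging $V$ with $\overline V$ if necessary, we may assume $z\in V$.

We now treat both cases together. Put
$$\hat A=A-\mathrm i\omega I,\qquad \hat K=\{u\in\mathbb C^n:\operatorname{Re}(e^{\mathrm i\phi}u)\in K\text{ for all real }\phi\}.$$
The set $\hat K$ is a compact convex neighbourhood of zero. Since $\mathcal RK\subset K$,
$$\sum_q\int_0^\infty e^{\hat At}B_q\eta^q(t)\,dt\in\hat K\quad\text{for all measurable }\hat K\text{-valued }\eta^q.\tag{13}$$
Scale $z$ by a positive number so that it lies on the boundary of $\hat K$. For the constant inputs $\eta^q=z$, the sum in (13) equals $-\hat A^{-1}Bz=z$.

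Let $W$ be the closed convex cone generated by $z-\hat K$. Take $u\in\hat K$, and change one of the constant inputs to $u$ on $[t,t+\Delta]$. By (13),
$$\int_t^{t+\Delta}e^{\hat At'}B_q(z-u)\,dt'\in z-\hat K.$$
Dividing by $\Delta$ and letting $\Delta\to0$ shows that $W$ is invariant under every $e^{\hat At}B_q$, $t\ge0$.

Since $0$ and all $e^{\mathrm i\phi}z$ lie in $\hat K$, the cone $W$ contains $z$ and $\pm\mathrm iz$. Choose a real-linear functional $\ell$ with $\ell(z)=1=\max_{\hat K}\ell$. Then $\ell\ge0$ on $W$.

Let $C$ be the closed convex cone generated by the vectors $\Pi z$, where $\Pi$ ranges over the nonempty products of matrices $e^{\hat At}B_q$ with $t\ge0$. It contains $z$, by the integral representation above, and it is invariant under $e^{\hat At}$ and the $B_q$. Moreover, $C$ and $\pm\mathrm iC$ lie in $W$.

Thus $U=C-C$ and $U_0=C\cap(-C)$ are real subspaces invariant under $\hat A$ and the $B_q$, and
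$$z\in U,\qquad \ell(z)=1,\qquad \ell=0\ \text{ on }U_0\text{ and on }\mathrm iU.\tag{14}$$

In case (i), both subspaces lie in $\mathbb R^n$. Irreducibility and (14) give $U=\mathbb R^n$ and $U_0=\{0\}$, so $C$ is proper.

In case (ii), the spaces $U+\mathrm iU$, $U\cap\mathrm iU$ and $U_0+\mathrm iU_0$ are complex invariant subspaces of $V$. By (14), the first contains $z$ and the other two do not. Minimality of $V$ gives $V=U\oplus\mathrm iU$ and $U_0=\{0\}$. So $C$ is a proper cone in $U$.

In a basis of $U$, the restrictions of $A$ and $B_q$ to $V$ are therefore $A^0+\mathrm i\omega I$ and $B^0_q$, where $(A^0,B_1^0,\dots,B^0_s)$ is real and cone-positive. The trace of $A|_V$ is not real, so $V\ne\mathbb C^n$. Hence $\mathbb C^n=V\oplus\overline V$, and $\operatorname{Re}:V\to\mathbb R^n$ is a real isomorphism that commutes with the tuple. This is the identification required in Definition 2. ∎

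## Appendix D: Proofs of Theorem 1, Theorem 3 and Corollary 2

*Proof of Theorem 1:* Smooth periodic delays satisfy Assumption 1, and a nonzero periodic solution does not tend to zero. It therefore suffices to prove the last assertion of the theorem.

Suppose that a nonwandering point $x_0$ satisfies the rank condition. The condition is open, so it holds along a short delay-free solution $\bar x:[0,T]\to\Omega$ with $\bar x(0)=x_0$. Lemma 2 gives a pattern. Choose $Z$, and let $\gamma$ be given by Lemma 1.

Take a delay-free solution that starts very near $x_0$ and returns very near $x_0$ after time $T$. Its part after time $T$ is an arc in $\Omega$ satisfying (6). By Peano's theorem and Gronwall's inequality, every system sufficiently close to $\mathcal G$ on a compact neighbourhood of this arc has a delay-free solution satisfying (6) as well. Lemma 1 applies to every such system that is also within $\gamma$ of $\mathcal G$ on $Z$.

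Now suppose that (ii) fails at $v$. If $DF(v)$ is invertible, Brouwer's theorem gives every nearby system a nonzero equilibrium near $v$.

Otherwise, some nonzero $z\in\ker DF(v)$ lies in no proper cone $C$ for which the linearization is $C$-positive. Since $Df(v)$ is Hurwitz, some $Dg_q(v)$ is nonzero, so Appendix C applies. Lemma 5(i) forces $\rho>1$, and Lemma 4 gives a static pattern. Apply Lemma 1 with $L=0$ and $y(0)=v$. ∎

*Proof of Theorem 3:* We first show that $k_\infty=1/\rho$.

Multiplying the $B_q$ by $k>0$ multiplies $\rho$ by $k$. If $k\rho>1$, then Lemmas 4 and 1, applied at the origin with $L=0$, give smooth periodic delays and a nonconstant periodic solution.

Suppose $k\rho<1$, and let $\|\cdot\|$ be the norm with unit ball $K$. Variation of constants gives, for $t\ge t_0\ge0$,
$$\|x(t)\|\le\|e^{A(t-t_0)}x(t_0)\|+k\rho\max_q\sup_{t_0\le t'\le t}\|x(t'-\tau_q(t'))\|.\tag{15}$$
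With $t_0=0$, this bounds the solution by a constant multiple of the norm of its initial function. Letting $t\to\infty$ and then $t_0\to\infty$, and using Assumption 1, we get $\limsup\|x\|\le k\rho\limsup\|x\|$. So the system is globally asymptotically stable.

Thus $k_\infty=1/\rho$, and (i) and (ii) are equivalent.

Assume (i). Then $k_0=1/\rho$ is finite, so $A+k_0B$ has an eigenvalue on the imaginary axis. Lemma 5, applied to $(A,k_0B_1,\dots,k_0B_s)$, gives (iii) and the last sentence of the theorem.

Assume (iii). In the cone-positive case, put $A^0=A$ and $B_q^0=B_q$, and for $z\in C$ let
$$K_z=\{u\in\mathbb R^n:z\pm u\in C\}.$$
In the rotating case, let
$$K_z=\{u\in\mathbb C^m:z-\operatorname{Re}(e^{\mathrm i\phi}u)\in C\text{ for all real }\phi\}.$$
In both cases the matrix
$$G=\sum_q\int_0^\infty e^{A^0t}B_q^0\,dt=-(A^0)^{-1}\sum_qB_q^0$$
preserves $C$, and positivity of the integrands gives $\mathcal RK_z\subset K_{Gz}$. Since $C$ is proper, the diameter of $K_z$ is $O(|z|)$.

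Choose $z\in\operatorname{int}C$ with $K\subset K_z$. Then $\rho^jK\subset K_{G^jz}$ for all $j$, so the spectral radius $\lambda$ of $G$ is at least $\rho>0$. The spectral radius of a matrix preserving a proper cone is one of its eigenvalues [20, Ch. 1]. Hence $A^0+\lambda^{-1}\sum_qB_q^0$ is singular, and $A+\lambda^{-1}B$ is not Hurwitz. Therefore
$$k_0\le1/\lambda\le1/\rho=k_\infty,$$
which proves (i). ∎

*Proof of Corollary 2:* Let $k_0^{(j)}$ and $k_\infty^{(j)}$ be the margins of the diagonal blocks. Both are infinite for a block with no delayed part. Clearly $k_0=\min_jk_0^{(j)}$.

A solution of one block that does not tend to zero extends to the full system: set the upstream blocks to zero and solve the remaining linear equations. Conversely, for $k<\min_jk_\infty^{(j)}$, apply (15) block by block, with an additional bounded term that tends to zero. This shows that $k_\infty=\min_jk_\infty^{(j)}$.

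Since $k_\infty^{(j)}\le k_0^{(j)}$, the equality $k_0=k_\infty$ holds exactly when $k_0^{(j)}=k_\infty^{(j)}=k_\infty$ for some $j$. Apply Theorem 3 to that block. ∎

## Appendix E: Proof of Proposition 2

Let $M=DF(v)$. We first claim that $Mu=\beta z$ forces $u\in\mathbb Rz$, and hence $\beta=0$.

Suppose not. Change signs so that $\beta\le0$, and add a multiple of $z$ to $u$ so that $u\in\partial C\setminus\{0\}$. Take a nonzero $\psi\in C^*$ with $\psi^\top u=0$. Then (2) gives $0<\psi^\top Mu=\beta\psi^\top z\le0$, a contradiction.

Thus $(u,\beta)\mapsto Mu-\beta z$ is onto, and its kernel is spanned by $(z,0)$. Let $U'\subset\Omega$ be a closed ball about $v$ on which (2) holds for all sufficiently $C^1$-close systems. By the implicit function theorem, each sufficiently close system has a curve $c(\lambda)\in U'$, $|\lambda|\le\lambda_0$, with
$$\tilde F(c(\lambda))=\beta(\lambda)z,\qquad c'(\lambda)\text{ close to }z.$$
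Here $\lambda_0$ is independent of the system, and $c(0)\to v$ as the perturbation vanishes. For a small closed ball $U$ about $v$ and small perturbations, both $c(\lambda_0)-U$ and $U-c(-\lambda_0)$ lie in $\operatorname{int}C$.

If there is no equilibrium in $U'$, then $\beta$ has constant sign. Replacing $(C,z,\lambda)$ by $(-C,-z,-\lambda)$ if necessary, assume $\beta<0$.

Suppose that a solution stays in $U$, and let $\Lambda$ be its limit set. Let $\lambda_*>-\lambda_0$ be the least $\lambda$ with $c(\lambda)-\Lambda\subset C$, and put $c_*=c(\lambda_*)$. Then $c_*-\Lambda$ meets $\partial C$. So some nonzero $\psi\in C^*$ satisfies $\max_{y\in\Lambda}\psi^\top y=\psi^\top c_*$.

Integrating (2) along segments gives $\psi^\top\tilde f(y)\le\psi^\top\tilde f(c_*)$ for every maximizer $y$. It also gives $\psi^\top\tilde g_q(y')\le\psi^\top\tilde g_q(c_*)$ for every $y'\in\Lambda$. By Assumption 1, the delayed states approach $\Lambda$. Therefore
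$$\psi^\top\dot x(t)\le\tfrac12\beta(\lambda_*)\psi^\top z<0$$
whenever $t$ is large and $\psi^\top x(t)$ is close to its upper limit $\psi^\top c_*$. So $\psi^\top x(t)$ eventually stays a fixed distance below its upper limit, which is impossible. ∎

## Appendix F: Proof of Theorem 2

Proposition 1 shows that (i) implies (ii). Assume (ii) and fix $v>0$. We construct a sum that reaches its stability threshold at $v$ and whose only possible invariant cone containing $Rv$ is the orthant.

Let $\mathbf 1=(1,\dots,1)$. For small $b>0$, the sphere $S=\{x:|x+b\mathbf 1|=1\}$ encloses the origin, and $(x+b\mathbf 1)^\top Rx>0$ on $S$. Every nonzero dilation orbit therefore crosses $S$ exactly once, transversally.

Define $\chi(\delta_\lambda(x))=\lambda$ for $x\in S$, and $\chi(0)=0$. This function is continuous, and smooth away from the origin. On $S$, its gradient is a positive multiple of $x+b\mathbf 1$. By homogeneity, $\nabla\chi>0$ on $\mathbb R^n_+\setminus\{0\}$.

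The fields
$$h_0(x)=\sum_{i=1}^n\chi(x)^{p+r_i}e_i,\qquad h_i(x)=x_i|x_i|^{p/r_i}e_i\quad(1\le i\le n)$$
are non-decreasing and homogeneous of degree $p$. For large $L$, all entries of $DF+L\,Dh_0$ are positive on the compact set $S\cap\mathbb R^n_+$. By homogeneity, they are positive on $\mathbb R^n_+\setminus\{0\}$.

Let $\mathcal H_\varepsilon$ have delayed terms $Lh_0,h_1,\dots,h_n$ and undelayed part $-\sum_{i=1}^n(a_i+\varepsilon)h_i$, where
$$a_i=1+\frac{F_i(v)+L\chi(v)^{p+r_i}}{v_i^{1+p/r_i}}.$$
This system is homogeneous cooperative. Increase $L$ until $Df(v)-\sum_ia_iDh_i(v)$ is Hurwitz, which is possible by Gershgorin's theorem.

The delay-free field of $\mathcal G+\mathcal H_\varepsilon$ is homogeneous and cooperative, and its value at $v$ is $-\varepsilon\sum_{i=1}^nh_i(v)$. For $\varepsilon>0$, it is globally asymptotically stable on $\mathbb R^n_+$, by Proposition 1 with zero delayed term. By (ii), $\mathcal G+\mathcal H_\varepsilon$ is DIS on the open orthant. Hence $\mathcal G+\mathcal H_0$ is a limit of DIS systems, and it has the equilibrium $v$.

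Its linearization at $v$ includes the matrices $Dh_i(v)$, which are positive multiples of the coordinate projections. It also includes the entrywise positive matrix $L\,Dh_0(v)$. It is therefore irreducible. By homogeneity, $Rv>0$ lies in the kernel of the delay-free Jacobian. Theorem 1(ii) gives a proper cone $C\ni Rv$ for which the linearization is $C$-positive.

Projecting $Rv$ shows that each $e_i$ lies in $C$. If a vector of $C$ had a negative $i$th coordinate, then $-e_i$ would lie in $C$ too, which is impossible. So $C=\mathbb R^n_+$.

It follows that $Df(v)$ is Metzler and that every $Dg_q(v)$ is nonnegative. Since $v>0$ was arbitrary, continuity shows that $f$ is cooperative. Integration along segments, together with continuity, shows that each $g_q$ is non-decreasing. ∎
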